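\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\gauss}{\textsc{PercGauss}}
\newcommand{\pure}{\textsc{PercPure}}
\newcommand{\trees}{\textsc{PercTrees}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Percolation Centrality with Private States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Percolation centrality is computed from node states such as infections or political opinions, and accurate scores can reveal these states. We ask how accurately the scores of all $n$ nodes can be published when the graph is public and each state is protected by differential privacy.

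Let $K$ be the size of the outbreak, which is $N(n-N)/n$ for binary states with $N$ ones. On every graph with positive edge lengths, and for $\epsilon,\delta\in(0,1)$, we obtain expected maximum error $\bigO(\log^{3/2}n\sqrt{\log(2/\delta)}/(\epsilon K))$ under $(\epsilon,\delta)$-privacy and $\bigO(\log^2 n/(\epsilon K))$ under pure $\epsilon$-privacy. For fixed $\epsilon<1/2$ and small fixed $\delta$, both bounds are optimal in the worst case, already on a path. The proofs rest on one ellipsoid, of logarithmic width in each coordinate, that contains the normalized shortest-path traffic of any single node.

Under pure privacy, noise added to the unnormalized scores must depend on the states: otherwise it has magnitude $\Omega(n^{1/6}/\epsilon)$ on some weighted directed graphs. We also give an $(\epsilon,\delta)$-private sampling algorithm that trades error for the number of graph traversals.
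\end{abstract}

\section{Introduction}
Centrality measures summarize the role of each node of a network in one number. Betweenness~\cite{freeman} counts the shortest paths that cross a node. \emph{Percolation centrality}~\cite{piraveenan} adapts it to a network on which something is spreading: every node has a state in $[0,1]$, and a path counts in proportion to the drop in state from its source to its target.

These scores can now be approximated on large graphs. After the uniform sampling method of Lima et al.~\cite{lima}, Cruciani and Pellegrina~\cite{percis} introduced \textsc{PercIS}, which samples paths according to the states. In their experiments a state records whether a person is infected, or which side a user takes on gun control. Such data are sensitive even when the network is known, and the scores do not hide them. On a path, sufficiently accurate scores can determine the state of every node (Section~\ref{sec:analysis}).

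We therefore ask: \emph{how accurately can all percolation centralities be published without revealing the state of any one node?} We formalize the requirement with differential privacy~\cite{dmns}.

Standard arguments suggest a cost that is polynomial in the number $n$ of nodes. One state can affect almost every score, so independent Gaussian noise can lose a factor $\sqrt n$. Correlated noise that is able to mask any single shortest path can still lose about $n^{1/4}$, because shortest paths have large discrepancy~\cite{bodwin}. We show that the true cost is polylogarithmic. The reason is that a node spreads its traffic over all destinations, and the traffic towards one destination flows along a tree.

Our bounds are in terms of the outbreak size $K$, defined in Section~\ref{sec:graphs}. Our contributions are as follows.
\begin{itemize}
\item For every graph we construct an ellipsoid, of width $\bigO(\log n)$ in each coordinate, that contains the effect of any one state on the unnormalized scores (Theorem~\ref{thm:embed}). For fixed $\epsilon$ and $\delta>0$, it gives an $(\epsilon,\delta)$-private algorithm with error $\bigO(\log^{3/2}n/K)$ (Theorem~\ref{thm:gauss}).
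\item Under pure privacy we obtain error $\bigO(\log^2n/(\epsilon K))$, by solving polynomially many semidefinite programs (Theorem~\ref{thm:pure}). Adding state-independent noise to the unnormalized scores is polynomially worse on some weighted directed graphs, whatever the noise distribution (Proposition~\ref{prop:additive}).
\item Both rates are optimal in the worst case, for fixed $\epsilon<1/2$ and small fixed $\delta$ (Corollary~\ref{cor:opt}). This follows by a reduction from recent lower bounds for prefix sums~\cite{bdl}.
\item With $2k$ graph traversals, $k\le n$, we obtain error $\bigO(\log^{3/2}n\,(1/K+1/\sqrt k))$ for fixed $\epsilon$ and $\delta>0$ (Theorem~\ref{thm:trees}).
\end{itemize}
The work is theoretical, and we report no experiments.

\textit{Related Works}.
We know of no earlier private algorithm for percolation centrality. Roohi et al.~\cite{roohi} protect the edges used in egocentric betweenness. Rutter et al.~\cite{rutter} release connectedness indices of labelled networks. Ghazi et al.~\cite{pairwise} use factorizations to estimate a single pairwise statistic in the local model.

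The closest model is that of a public topology with private data on its edges, introduced by Sealfon~\cite{sealfon}. There, sums along all shortest paths can be released with polylogarithmic error on trees. On general graphs the optimal error is $\tilde\Theta(n^{1/4})$ for $\delta>0$~\cite{deng,bodwin}. Private counting on paths and trees is studied in~\cite{dnpr,css,treecount}. Tight lower bounds for prefix sums are due to Bairaktari, Dahl and Larsen~\cite{bdl}; Harrison and Leeman~\cite{hl} obtained the pure bound concurrently. Our upper bounds show that percolation centrality on an arbitrary graph has the same rates as prefix sums.

We use several known devices. Correlating noise through a matrix factorization is standard for linear queries~\cite{ntz,mnt}, and our tree factorization follows the recursive splitting in~\cite{sealfon}. Our pure algorithm is an exponential mechanism~\cite{mt}. Distance-penalized envelopes of densities appear in~\cite{bcsz}, and semidefinite relaxations of such distances in~\cite{hkmn}. Our bound on the normalizing constant is a form of the Wills functional inequality~\cite{vitale}. Sampling roots and random shortest-path trees comes from betweenness approximation~\cite{bp,gss}. The new ingredients are the common ellipsoid (Theorem~\ref{thm:embed}) and the Lipschitz bound for random projections that it implies (Lemma~\ref{lem:lip}).

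\section{Preliminaries}
This section fixes the notation and the privacy model.

\subsection{Graphs and Percolation Centrality}\label{sec:graphs}
Let $G=(V,E)$ be a simple graph, directed or undirected, with positive edge lengths, $n\ge3$ nodes and $m$ edges. Let $\sigma_{st}$ count the shortest paths from $s$ to $t$, and let $\sigma_{st}(v)$ count those with $v$ as an internal node. Define $b_{st}\in[0,1]^V$ by $b_{st}(v)=\sigma_{st}(v)/\sigma_{st}$, with $b_{st}=0$ if $s=t$ or if $t$ is unreachable from $s$. Let $D\ge1$ bound the number of internal nodes of a shortest path, and put
\[
\gamma=\min\{\sqrt D,\ \lfloor\log_2n\rfloor+1\}.
\]
We write $R(y)=\max\{0,y\}$ and use the version of the measure studied in~\cite{percis}.
\begin{definition}
For states $x\in[0,1]^V$, the percolation centrality of $v$ is
\[
p(v)=\frac{\sum_{s,t}R(x_s-x_t)\,b_{st}(v)}{\sum_{s,t\in V\setminus\{v\}}R(x_s-x_t)}\in[0,1],
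\]
with $p(v)=0$ if the denominator vanishes.
\end{definition}
The \emph{unnormalized scores} and the \emph{outbreak size} are
\begin{align*}
F(x)&=\frac1n\sum_{s,t}R(x_s-x_t)\,b_{st}\in\R^V,\\
K(x)&=\frac1n\sum_{s,t}R(x_s-x_t).
\end{align*}
For binary states with $N$ ones, $K=N(n-N)/n$, which is within a factor $2$ of $\min\{N,n-N\}$. For the Guns network of~\cite{percis}, $K\approx1.4\cdot10^5$.

\subsection{Private Percolation Centrality Approximation}
The graph is public. Two state vectors are \emph{neighbors} if they differ at one node, by any amount.
\begin{definition}[\cite{dmns}]
A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-private if, for all neighbors $x,x'$ and all measurable $\mathcal Y$,
\[
\Pr[\mathcal M(x)\in\mathcal Y]\le e^\epsilon\Pr[\mathcal M(x')\in\mathcal Y]+\delta .
\]
The case $\delta=0$ is called pure privacy, or $\epsilon$-privacy.
\end{definition}
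Unlike~\cite{percis}, we reserve $\epsilon\in(0,1)$ and $\delta\in[0,1)$ for privacy. The failure probability is $\beta\in(0,1/2)$. For an output $\tilde p$, the \emph{maximum error} is $\xi=\max_v|\tilde p(v)-p(v)|$.

Running times assume exact real arithmetic and exact sampling of standard distributions. Semidefinite programs (SDPs) are counted as calls to an exact solver.

\subsection{Gaussian Noise and Factorizations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The letter $g$, with or without a subscript, denotes a fresh standard Gaussian vector or scalar. The \emph{sensitivity} of a function $f$ of the states is the supremum of $\|f(x)-f(x')\|$ over neighbors. For $\delta>0$ put
\[
\eta=\sqrt{2\ln(2/\delta)}/\epsilon,\qquad \ell=\ln(8n/\beta).
\]
\begin{fact}[\cite{dr,drs}]\label{fact:gauss}
Suppose an algorithm releases $j$ vectors in turn. The $i$-th is $f_i(x)+\sqrt j\,\eta\,\Delta_i\,g_i$, where $f_i$ has sensitivity at most $\Delta_i$, and $f_i,\Delta_i$ may depend on the earlier releases. Then the algorithm is $(\epsilon,\delta)$-private.
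\end{fact}
A \emph{$c$-factorization} of a matrix $M$ is a product $M=AQ$ in which the rows of $A$ have norm at most $c$ and the columns of $Q$ have norm at most $1$. The least such $c$ is denoted $\gamma_2(M)$. It is a norm, it is invariant under transposition, and an optimal factorization is found by an SDP~\cite{mnt}.

\section{Private Estimation of the Percolation Centrality}
Section~\ref{sec:noise} constructs the noise distribution, and Section~\ref{sec:algs} describes three algorithms. Section~\ref{sec:analysis} gives their guarantees and the lower bounds. Section~\ref{sec:compare} compares them with standard mechanisms. All proofs are in the appendix.

\subsection{Noise Distribution and Estimator}\label{sec:noise}
Each algorithm releases estimates $\tilde F$ of $F$ and $\tilde K$ of $K$. It then outputs
\begin{equation}\label{eq:est}
\tilde p(v)=\min\{1,R(\tilde F_v/\tilde K)\},
\end{equation}
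or $\tilde p(v)=0$ if $\tilde K\le0$. Using one denominator for all nodes costs little.
\begin{lemma}\label{lem:norm}
We have $K\xi\le\|\tilde F-F\|_\infty+|\tilde K-K|+1$.
\end{lemma}
The main task is thus to release $F$. We begin with one tree. For a rooted tree $T$ on a subset of $V$, let $M_T\in\{0,1\}^{V\times V}$ have $M_T[v,u]=1$ exactly when $u\in T$ and $v$ is internal to the path between $u$ and the root.
\begin{lemma}\label{lem:tree}
If $T$ is a shortest-path tree into or out of its root, then $M_T$ has a $\gamma$-factorization with $n\times n$ factors. The factors can be built, and applied to a vector, in time $\bigO(n\log n)$.
\end{lemma}
A change of $x_r$ alters the weights of all paths that leave $r$ and all paths that enter $r$. The paths leaving $r$ form a tree, but adding enough noise for each of these $n$ trees would cost a factor $\sqrt n$. We instead hide the path from $r$ to $t$ in the noise of the tree \emph{into $t$}, and the path from $s$ to $r$ in the noise of the tree \emph{out of $s$}. Every tree then absorbs a change of only $1/n$, whichever node $r$ is. The next theorem expresses this in a single Euclidean space.
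\begin{theorem}\label{thm:embed}
For every graph there are a matrix $A\in\R^{V\times n}$, with rows of norm at most $\sqrt2\gamma$, and vectors $u_{st}\in\R^n$, with $u_{ss}=0$ and $b_{st}=Au_{st}$, such that
\begin{equation}\label{eq:embed}
\Big\|\sum_ta_tu_{rt}+\sum_sa'_su_{sr}\Big\|^2\le n\big(\|a\|^2+\|a'\|^2\big)
\end{equation}
for all $r\in V$ and $a,a'\in\R^V$. They can be computed in polynomial time with $2n$ SDPs.
\end{theorem}
Define
\[
\Phi(x)=\frac1n\sum_{s,t}R(x_s-x_t)\,u_{st},
\]
so that $F(x)=A\Phi(x)$.
\begin{lemma}\label{lem:sens}
Both $\Phi$ and $K$ have sensitivity at most $1$.
\end{lemma}
Hence, for all neighbors, $F(x)-F(x')$ lies in the ellipsoid $\{Ay:\|y\|\le1\}$. This ellipsoid is contained in $[-\sqrt2\gamma,\sqrt2\gamma]^V$.

\subsection{Algorithms}\label{sec:algs}
\paragraph{\gauss} This algorithm releases
\[
\tilde F=A\big(\Phi(x)+\sqrt2\eta\,g\big),\qquad\tilde K=K(x)+\sqrt2\eta\,g_0 .
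\]

\paragraph{\pure} For pure privacy we keep the bulk of a Gaussian distribution and thicken its tails towards the scores of other state vectors. To make the resulting density log-concave, we relax the set of state vectors.

For $j=1,\dots,n$ let $z^j\in\{0,1\}^V$ be the indicator of $\{s:x_s\ge j/n\}$. The vector $\bar x=\frac1n\sum_jz^j$ is $x$ rounded down to multiples of $1/n$, and
\begin{equation}\label{eq:levels}
R(\bar x_s-\bar x_t)=\frac1n\sum_jz^j_s(1-z^j_t).
\end{equation}
Let $\mathcal E$ be the set of symmetric $X\in\R^{V\times V}$ with $X\succeq ww^\top$, where $w=\diag X$. By the Schur complement this is a linear matrix inequality. It forces $w\in[0,1]^V$ and $|X_{st}|\le1$, so $\mathcal E$ is convex and compact. For $\bX=(X^1,\dots,X^n)\in\mathcal E^n$ put
\begin{align*}
\hat\Phi(\bX)&=\frac1{n^2}\sum_j\sum_{s,t}(X^j_{ss}-X^j_{st})\,u_{st},\\
d_x(\bX)&=\frac1n\sum_j\|\diag X^j-z^j\|_1\in[0,n].
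\end{align*}
Let $\bX_x$ be the point with $X^j=z^j(z^j)^\top$. Then $d_x(\bX_x)=0$, and $\hat\Phi(\bX_x)=\Phi(\bar x)$ by~\eqref{eq:levels}. Set
\[
\theta=\epsilon/8,\qquad\lambda=\sqrt{2\ln(32n^3/\beta)},\qquad\nu=2\lambda/\theta ,
\]
and define
\[
\Psi_x(y)=\min_{\bX\in\mathcal E^n}\Big\{\frac{\|y-\hat\Phi(\bX)\|^2}{2\nu^2}+\theta\,d_x(\bX)\Big\}.
\]
Let $\pi_x$ be the distribution on $\R^n$ with density proportional to $e^{-\Psi_x}$. Let $\mathcal C=[-\rho,\rho]^n$ with $\rho=n+\nu\lambda$. The algorithm has two steps.
\begin{enumerate}
\item Sample $y$ from a density within a factor $e^{\pm\zeta}$ of that of $\pi_x$ conditioned on $\mathcal C$, where $\zeta=\min\{\theta,\beta/4\}$.
\item Release $\tilde F=Ay$. Obtain $\tilde K$ by adding Laplace noise of scale $2/\epsilon$ to $K(x)$.
\end{enumerate}

\paragraph{\trees} Both algorithms above need all shortest paths. To avoid this we sample trees. In contrast to \textsc{PercIS}, we sample without looking at the states, so that the sample leaks nothing. We control the variance by splitting each weight at a pivot $\mu$. With $a_s=R(x_s-\mu)$ and $a'_s=R(\mu-x_s)$,
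\begin{equation}\label{eq:split}
R(x_s-x_t)=R(a_s-a_t)+R(a'_t-a'_s).
\end{equation}
Indeed, the two terms are the lengths of the parts of $[x_t,x_s]$ above and below $\mu$. We assign the first to the tree into $t$ and the second to the tree out of $s$. Given $1\le k\le n$, and with $\omega=2\eta\sqrt{2\ell}$, the steps are as follows.
\begin{enumerate}
\item Set $\tilde K=K+2\eta g_0$ and $\mu=\frac1n(\sum_sx_s+2\eta g_1)$.
\item With $S=\sum_s|x_s-\mu|$, set $\tilde S=R(S+2\eta g_2+\omega)$.
\item Choose $k$ distinct roots uniformly at random. For each root $r$, draw a tree $T_r$ into $r$: every other node $u$ that reaches $r$ independently picks a successor $u'$ on a shortest path to $r$, with probability $\sigma_{u'r}/\sigma_{ur}$ (where $\sigma_{rr}=1$). Draw a tree $T'_r$ out of $r$ symmetrically.
\item Factor $M_{T_r}=A_rQ_r$ and $M_{T'_r}=A'_rQ'_r$ by Lemma~\ref{lem:tree}. Put $w_r(s)=R(a_s-a_r)$, $w'_r(t)=R(a'_t-a'_r)$ and $c_r=(Q_rw_r,Q'_rw'_r)\in\R^{2n}$.
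\item Obtain $\tilde c_r$ by projecting $c_r$ onto the centered ball of radius $\tilde S$ and adding $2\eta(k+4\tilde S^2)^{1/2}g_r$.
\item Release $\tilde K$ and $\tilde F=\frac1k\sum_r[A_r\,|\,A'_r]\,\tilde c_r$.
\end{enumerate}

\subsection{Analysis of the Algorithms}\label{sec:analysis}
The three upper bounds below hold for every graph and every $x\in[0,1]^V$.
\begin{theorem}\label{thm:gauss}
For $\delta>0$, \gauss\ is $(\epsilon,\delta)$-private. With probability at least $1-\beta$,
\[
K\xi\le1+(2\gamma+\sqrt2)\,\eta\sqrt{2\ell}.
\]
\end{theorem}
Pure privacy needs more than Lemma~\ref{lem:sens}. There are exponentially many differences $\Phi(x')-\Phi(x)$ between neighbors, and a random direction may have a large inner product with one of them. The next lemma shows that, from any \emph{fixed} base point $x$, a random projection of the scores grows slowly with the distance from $x$. Its proof uses~\eqref{eq:embed} to bound the operator norm of a random matrix.
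\begin{lemma}\label{lem:lip}
For each $x$ there is a function $\Lambda:\R^n\to[0,\infty)$ such that
\[
\langle y,\hat\Phi(\bX)-\Phi(\bar x)\rangle\le\Lambda(y)\,d_x(\bX)
\]
for all $y\in\R^n$ and $\bX\in\mathcal E^n$, and $\Pr[\Lambda(g)>2\tau]\le4n^2e^{-\tau^2/2}$ for all $\tau\ge0$.
\end{lemma}
As a result, the added tails carry little mass.
\begin{lemma}\label{lem:close}
For every measurable $\mathcal Y\subseteq\R^n$,
\[
\pi_x(\mathcal Y)\ge e^{-\beta/4}\Pr[\Phi(\bar x)+\nu g\in\mathcal Y].
\]
\end{lemma}
\begin{theorem}\label{thm:pure}
\pure\ is $\epsilon$-private. With probability at least $1-\beta$,
\[
K\xi=\bigO\big(\gamma\log(n/\beta)/\epsilon\big).
\]
It uses SDPs of polynomial size. The expected number of SDPs and of other operations is polynomial in $n$ and $\log(1/(\epsilon\beta))$.
\end{theorem}
\begin{theorem}\label{thm:trees}
For $\delta>0$ and $1\le k\le n$, \trees\ is $(\epsilon,\delta)$-private and runs in time $\bigO(k(m+n\log n))$. If $K>0$, then with probability at least $1-\beta$,
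\[
\xi=\bigO\Big(\gamma\eta\sqrt\ell\,\Big(\frac1K+\frac1{\sqrt k}\Big)\Big).
\]
\end{theorem}
Thus, for fixed $\epsilon$ and $\delta>0$, any constant accuracy is reached in near-linear time once $K$ exceeds a suitable multiple of $\log^{3/2}n$. For $K\le\sqrt n$, taking $k\ge K^2$ recovers the bound of Theorem~\ref{thm:gauss} up to a constant.

We turn to lower bounds. Prefix sums can be encoded in the percolation centralities of a path.
\begin{proposition}\label{prop:lower}
Fix $c>0$. There is $\delta_0>0$ such that the following holds for all large $N$, all $n\ge12N$ and all $N^{-1+c}<\epsilon<1/2$. For every $(\epsilon,\delta)$-private algorithm on the undirected unweighted path with $n$ nodes, some binary state vector with $N$ ones has
\[
K\,\E[\xi]=\begin{cases}\Omega\big(\log^{3/2}N/\max\{\epsilon,\delta\}\big)&\text{if }0<\delta<\delta_0,\\ \Omega\big(\log^2N/\epsilon\big)&\text{if }\delta=0.\end{cases}
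\]
\end{proposition}
On the instances in the proof, any scores with $\xi<1/(4K)$ determine all the states. The proposition also shows that the scaling in $K$ is correct for all $n^{\Omega(1)}\le N\le n/12$. Combining the bounds answers our question.
\begin{corollary}\label{cor:opt}
Let $\mathrm{err}_{\epsilon,\delta}(n)=\sup_G\inf_{\mathcal M}\sup_xK(x)\E[\xi]$, over graphs with $n$ nodes and $(\epsilon,\delta)$-private algorithms. For fixed $\epsilon<1/2$ and sufficiently small fixed $\delta>0$,
\[
\mathrm{err}_{\epsilon,\delta}(n)=\Theta(\log^{3/2}n).
\]
For fixed $c>0$ and $n^{-1+c}<\epsilon<1/2$,
\[
\mathrm{err}_{\epsilon,0}(n)=\Theta(\log^2n/\epsilon).
\]
\end{corollary}

\subsection{Comparison with Standard Mechanisms}\label{sec:compare}
\paragraph{Independent noise} One state changes $F$ by at most $\sqrt D$ in Euclidean norm and $D$ in $\ell_1$ norm. Both orders are attained on a path, by raising an endpoint from $0$ to $1$ when all other states are $0$. Independent Gaussian noise therefore gives $K\E[\xi]=\bigO(\eta\sqrt{D\log n})$, and independent Laplace noise gives $\bigO(D\log n/\epsilon)$. Our bounds replace $\sqrt D$ and $D$ by $\gamma$. Under pure privacy this is at least a quadratic improvement in $D$. For $\delta>0$ it is an improvement only when $D\gg\log^2n$, as is typical of spatial networks.

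\paragraph{Noise that masks every path} A change of one state moves $F$ within the convex hull of the vectors $\pm b_{st}$, so one could fit an ellipsoid to that hull. However, the matrix with rows $b_{st}$ can have hereditary discrepancy $\tilde\Omega(n^{1/4})$~\cite{bodwin}, and then its $\gamma_2$ norm is $\tilde\Omega(n^{1/4})$~\cite{mnt}. Any such ellipsoid has polynomial width in some coordinate. The ellipsoid of Theorem~\ref{thm:embed} need not contain the individual paths.

\paragraph{State-independent noise} For $\delta>0$, \gauss\ adds noise whose distribution depends only on the graph and the parameters. Under pure privacy this approach fails, for every choice of distribution.
\begin{proposition}\label{prop:additive}
There is $c>0$ such that, for infinitely many $n$, some weighted directed graph with $n$ nodes has the following property. If $x\mapsto F(x)+Z$ is $\epsilon$-private and the law of $Z$ does not depend on $x$, then $\Pr[\|Z\|_\infty>c\,n^{1/6}/\epsilon]>1/2$.
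\end{proposition}
This covers Laplace noise correlated through any factorization, as well as the norm-based mechanisms of Hardt and Talwar~\cite{ht}. On the same graphs, \pure\ estimates $F$ within $\bigO(\log^2n/\epsilon)$ with high probability.

\section{Conclusion}
We determined the worst-case dependence on $n$ of the error needed to publish all percolation centralities with private states. The scores are nonlinear in the states and involve all shortest paths, yet no graph is asymptotically harder than a path.

Several questions remain. \pure\ is polynomial but far from practical, and we do not know whether its error can be achieved in near-linear time. We have not determined the optimal error for each individual graph, or for outbreaks of size $n^{o(1)}$. It would also be useful to release the scores repeatedly while a contagion evolves.

\begin{thebibliography}{99}
\bibitem{freeman} L. C. Freeman, ``A set of measures of centrality based on betweenness,'' \emph{Sociometry}, 1977.
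\bibitem{piraveenan} M. Piraveenan, M. Prokopenko, and L. Hossain, ``Percolation centrality: Quantifying graph-theoretic impact of nodes during percolation in networks,'' \emph{PLoS ONE}, 2013.
\bibitem{lima} A. M. de Lima, M. V. G. da Silva, and A. L. Vignatti, ``Estimating the percolation centrality of large networks through pseudo-dimension theory,'' \emph{KDD}, 2020.
\bibitem{percis} A. Cruciani and L. Pellegrina, ``Fast percolation centrality approximation with importance sampling,'' arXiv:2509.11454, 2025.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' \emph{TCC}, 2006.
\bibitem{bodwin} G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang, ``The discrepancy of shortest paths,'' \emph{ICALP}, 2024.
\bibitem{bdl} K. Bairaktari, M. E. Dahl, and K. G. Larsen, ``The binary tree mechanism is optimal for differentially private continual counting,'' arXiv:2607.00876, 2026.
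\bibitem{roohi} L. Roohi, B. I. P. Rubinstein, and V. Teague, ``Assessing centrality without knowing connections,'' arXiv:2005.13787, 2020.
\bibitem{rutter} T. A. Rutter, Y. Liu, and M. A. Rahimian, ``Differential privacy for network connectedness indices,'' arXiv:2603.15609, 2026.
\bibitem{pairwise} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon, ``On computing pairwise statistics with local differential privacy,'' \emph{NeurIPS}, 2023.
\bibitem{sealfon} A. Sealfon, ``Shortest paths and distances with differential privacy,'' \emph{PODS}, 2016.
\bibitem{deng} C. Deng, J. Gao, J. Upadhyay, and C. Wang, ``Differentially private range query on shortest paths,'' \emph{WADS}, 2023.
\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, ``Differential privacy under continual observation,'' \emph{STOC}, 2010.
\bibitem{css} T.-H. H. Chan, E. Shi, and D. Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, 2011.
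\bibitem{treecount} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and K. Wu, ``On differentially private counting on trees,'' \emph{ICALP}, 2023.
\bibitem{hl} C. Harrison and E. Leeman, ``Tight lower bounds for differentially private continual counting,'' arXiv:2609.17650, 2026.
\bibitem{ntz} A. Nikolov, K. Talwar, and L. Zhang, ``The geometry of differential privacy: The sparse and approximate cases,'' \emph{STOC}, 2013.
\bibitem{mnt} J. Matou\v{s}ek, A. Nikolov, and K. Talwar, ``Factorization norms and hereditary discrepancy,'' \emph{Int. Math. Res. Not.}, 2020.
\bibitem{mt} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' \emph{FOCS}, 2007.
\bibitem{bcsz} C. Borgs, J. Chayes, A. Smith, and I. Zadik, ``Private algorithms can always be extended,'' arXiv preprint, 2018.
\bibitem{hkmn} S. B. Hopkins, G. Kamath, M. Majid, and S. Narayanan, ``Robustness implies privacy in statistical estimation,'' \emph{STOC}, 2023.
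\bibitem{vitale} R. A. Vitale, ``The Wills functional and Gaussian processes,'' \emph{Ann. Probab.}, 1996.
\bibitem{bp} U. Brandes and C. Pich, ``Centrality estimation in large networks,'' \emph{Int. J. Bifurcation and Chaos}, 2007.
\bibitem{gss} R. Geisberger, P. Sanders, and D. Schultes, ``Better approximation of betweenness centrality,'' \emph{ALENEX}, 2008.
\bibitem{dr} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, 2014.
\bibitem{drs} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \emph{J. R. Stat. Soc. B}, 2022.
\bibitem{ht} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' \emph{STOC}, 2010.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, 1996.
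\bibitem{bg} S. G. Bobkov and F. G\"otze, ``Exponential integrability and transportation cost related to logarithmic Sobolev inequalities,'' \emph{J. Funct. Anal.}, 1999.
\bibitem{mv} O. Mangoubi and N. K. Vishnoi, ``Sampling from log-concave distributions with infinity-distance guarantees,'' \emph{NeurIPS}, 2022.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{rv} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electron. Commun. Probab.}, 2013.
\end{thebibliography}

\appendix
\subsection{Results Used in the Proofs}
\begin{fact}[{\cite[Thm.~1.5]{tropp}}]\label{fact:tropp}
Let $H$ be an $n\times n$ matrix that is a linear function of $g$. If $\|\E HH^\top\|\le1$ and $\|\E H^\top H\|\le1$, then $\Pr[\|H\|>\tau]\le2ne^{-\tau^2/2}$ for all $\tau\ge0$.
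\end{fact}
\begin{fact}[\cite{talagrand,bg}]\label{fact:t2}
Let $f:\R^n\to[0,\infty)$ be Lipschitz, and let $f_*(y)=\inf_{y'}\{f(y')+\|y-y'\|^2/2\}$. Then $\E e^{f_*(g)}\le e^{\E f(g)}$.
\end{fact}
\begin{fact}[{\cite[Thm.~2.1]{mv}}]\label{fact:mv}
Let $\Psi$ be convex and $L$-Lipschitz on $[-\rho,\rho]^n$. One can sample from a density within a factor $e^{\pm\zeta}$ of the density proportional to $e^{-\Psi}$ on this cube. The expected number of operations and evaluations of $\Psi$ is polynomial in $n$, $L\rho$ and $\log(1/\zeta)$.
\end{fact}
\begin{fact}[{\cite[Thms.~1 and~2]{bdl}}]\label{fact:bdl}
Let $N^{-1+\Omega(1)}<\epsilon<1$. Consider an $(\epsilon,\delta)$-private algorithm that receives $y\in\{0,1\}^N$ and estimates all its prefix sums. On some input its expected maximum error is $\Omega(\log^{3/2}N/\max\{\epsilon,\delta\})$ if $\delta>0$ is below a sufficiently small constant, and $\Omega(\log^2N/\epsilon)$ if $\delta=0$.
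\end{fact}

\subsection{Missing Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $K_v=K-\frac1n\sum_u|x_u-x_v|$. Then $F_v=K_vp(v)$ and $0\le K-K_v\le1$. Hence $0\le F_v\le K$ and $|Kp(v)-F_v|\le1$. It remains to show that
\[
|K\tilde p(v)-F_v|\le|\tilde F_v-F_v|+|\tilde K-K|.
\]
If $\tilde K\le0$, the left side is $F_v\le K-\tilde K$. So assume $\tilde K>0$. If $\tilde F_v<0$, the left side is $F_v\le F_v-\tilde F_v$. If $\tilde F_v>\tilde K$, it is $K-F_v\le(K-\tilde K)+(\tilde F_v-F_v)$. In the remaining case, $K\tilde p(v)-F_v=(K-\tilde K)\tilde p(v)+\tilde F_v-F_v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Each column of $M_T$ has at most $D$ ones, so $(\sqrt DI)(M_T/\sqrt D)$ is a $\sqrt D$-factorization. Multiplying by $M_T$ amounts to computing subtree sums, which takes linear time.

Now let $L=\lfloor\log_2n\rfloor+1$. Remove from $T$ a centroid, that is, a node whose removal leaves components of at most half the size, and recurse. Let $C_c$ be the component from which $c$ is removed. Each node lies in at most $L$ of the sets $C_c$.

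Write $v\le_Tu$ if $v$ is $u$ or an ancestor of $u$. We claim that
\[
\ind{v\le_Tu}=\sum_c\ind{v\in C_c,\,v\le_Tc}\,\ind{u\in C_c,\,c\le_Tu}.
\]
If the term of $c$ is nonzero, then $v\le_Tc\le_Tu$, and the connected set $C_c$ contains the whole path from $v$ to $u$. So $c$ is the first node of this path to be removed. Conversely, if $v\le_Tu$, that first node contributes $1$. This proves the claim.

We have $M_T[v,u]=1$ exactly when neither $v$ nor $u$ is the root and $v\le_T\mathrm{parent}(u)$. The claim therefore writes $M_T$ as a product of two binary matrices, with at most $L$ ones in each row of the first and each column of the second. Multiply the first by $\sqrt L$ and divide the second by $\sqrt L$. Both have $\bigO(n\log n)$ nonzero entries, and the recursion lists them in that time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Let $B_t$ be the matrix whose column $s$ is $b_{st}$, and let $B'_s$ be the matrix whose column $t$ is $b_{st}$. Draw $T_t$ as in step~3 of \trees. It is a tree, because the distance to $t$ decreases at each step. Along a shortest path from $s$ to $t$ the probabilities telescope to $1/\sigma_{st}$, so $\E M_{T_t}=B_t$. Since $\gamma_2$ is a norm, Lemma~\ref{lem:tree} gives $\gamma_2(B_t)\le\gamma$. Likewise $\gamma_2(B'_s)\le\gamma$.

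With one SDP each, find $\gamma$-factorizations $B_t=P_tU_t$ and $B'_s=P'_sU'_s$. Put
\[
\bar A=n^{-1/2}[P_1|\cdots|P_n|P'_1|\cdots|P'_n],\quad A=(\bar A\bar A^\top)^{1/2}.
\]
The matrices $A$ and $\bar A$ have the same range and the same row norms, which are at most $\sqrt2\gamma$. Let $A^+$ be the pseudoinverse of $A$. The matrix $(A^+\bar A)(A^+\bar A)^\top=A^+A^2A^+$ is an orthogonal projection, so $\|A^+\bar A\|\le1$.

Set $u_{st}=A^+b_{st}$, so that $u_{ss}=0$. Let $e_s$ denote a standard basis vector. Since $b_{st}=P_tU_te_s$ lies in the range of $A$, we have $Au_{st}=b_{st}$.

Fix $r,a,a'$. Write $b_{rt}=P_tU_te_r$ and $b_{sr}=P'_sU'_se_r$. Then
\[
\sum_ta_tb_{rt}+\sum_sa'_sb_{sr}=\bar Aw,
\]
where $w$ consists of the $2n$ blocks $\sqrt n\,a_tU_te_r$ and $\sqrt n\,a'_sU'_se_r$. These blocks occupy disjoint coordinates, so $\|w\|^2\le n(\|a\|^2+\|a'\|^2)$. Applying $A^+$ gives~\eqref{eq:embed}.
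\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $x,x'$ differ at $r$, with $x'_r\ge x_r$. Put $a_r=a'_r=0$, and for $t\ne r$ put
\begin{align*}
a_t&=R(x'_r-x_t)-R(x_r-x_t)\ge0,\\
a'_t&=R(x_t-x'_r)-R(x_t-x_r)\le0 .
\end{align*}
Since $R(y)-R(-y)=y$, we have $|a_t|+|a'_t|=x'_r-x_r\le1$. The change in $K$ is $\frac1n\sum_t(a_t+a'_t)$, of absolute value at most $1$. The change in $\Phi$ is $\frac1n\sum_t(a_tu_{rt}+a'_tu_{tr})$. By~\eqref{eq:embed} its squared norm is at most $\frac1n(\|a\|^2+\|a'\|^2)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Privacy follows from Lemma~\ref{lem:sens} and Fact~\ref{fact:gauss} with $j=2$, since $A$ depends only on $G$. Each coordinate of $\tilde F-F$ is a centered Gaussian with standard deviation at most $2\gamma\eta$, and $\tilde K-K$ has standard deviation $\sqrt2\eta$. All $n+1$ errors are within $\sqrt{2\ell}$ standard deviations, except with probability $2(n+1)e^{-\ell}\le\beta$. Apply Lemma~\ref{lem:norm}.
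\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Given $y$, define
\begin{align*}
H_{st}&=\langle y,u_{st}\rangle/n,\\
h^j_r&=\sum_tH_{rt}(1-z^j_t)-\sum_sH_{sr}z^j_s,\\
\Lambda(y)&=\|H\|+\max_{j,r}|h^j_r|.
\end{align*}

\emph{The inequality.} Fix a level $j$ and drop it from the notation. Let $w=\diag X$ and $\Delta=w-z$, and put
\[
Y=(X-ww^\top)+\Delta\Delta^\top\succeq0 .
\]
Since $z$ is binary and $w\in[0,1]^V$, we have $Y_{ss}=w_s-2w_sz_s+z_s=|\Delta_s|$. Thus $\tr Y=\|\Delta\|_1$.

From $X=Y+\Delta z^\top+z\Delta^\top+zz^\top$ and $X_{ss}=z_s+\Delta_s$ we get
\[
X_{ss}-X_{st}-z_s(1-z_t)=\Delta_s(1-z_t)-z_s\Delta_t-Y_{st}.
\]
Multiply by $H_{st}$ and sum over $s,t$. The right side becomes
\[
\sum_r\Delta_rh_r-\sum_{s,t}H_{st}Y_{st}\le\|\Delta\|_1\max_r|h_r|+\|H\|\tr Y,
\]
which is at most $\Lambda(y)\|\Delta\|_1$. Averaging over $j$ and using~\eqref{eq:levels} proves the inequality.

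\emph{The tail bound.} Take $y=g$. By~\eqref{eq:embed}, $h^j_r$ is a centered Gaussian with variance at most $(\|\mathbf 1-z^j\|^2+\|z^j\|^2)/n=1$. Again by~\eqref{eq:embed}, for every $a\in\R^V$,
\[
\E\|H^\top a\|^2=\frac1{n^2}\sum_t\Big\|\sum_sa_su_{st}\Big\|^2\le\|a\|^2,
\]
and in the same way $\E\|Ha\|^2\le\|a\|^2$. So Fact~\ref{fact:tropp} applies. A union bound over $H$ and the $n^2$ variables $h^j_r$ gives
\[
\Pr[\Lambda(g)>2\tau]\le(2n+2n^2)e^{-\tau^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
Put $v_\bX=(\hat\Phi(\bX)-\Phi(\bar x))/\nu$, and define
\begin{align*}
f(y)&=\max_\bX\{\langle y,v_\bX\rangle-\theta d_x(\bX)\},\\
\psi(y)&=\max_\bX\{\langle y,v_\bX\rangle-\|v_\bX\|^2/2-\theta d_x(\bX)\}.
\end{align*}
Taking $\bX=\bX_x$ shows that both functions are nonnegative. The function $f$ is Lipschitz because $\mathcal E^n$ is compact. Expanding the square gives
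\[
-\Psi_x(\Phi(\bar x)+\nu y)=-\|y\|^2/2+\psi(y).
\]
After this change of variables, $\pi_x$ has density $e^{\psi}/\E e^{\psi(g)}$ with respect to the standard Gaussian measure. As $\psi\ge0$, it suffices to prove $\E e^{\psi(g)}\le e^{\beta/4}$.

For any vector $v$, the minimum of $\langle y',v\rangle+\|y-y'\|^2/2$ over $y'$ is $\langle y,v\rangle-\|v\|^2/2$. Hence $\psi\le f_*$, and Fact~\ref{fact:t2} gives $\E e^{\psi(g)}\le e^{\E f(g)}$.

By Lemma~\ref{lem:lip}, together with $\theta\nu=2\lambda$ and $0\le d_x\le n$, we have $f(y)\le\frac n\nu R(\Lambda(y)-2\lambda)$. Since $\lambda,\nu\ge1$,
\[
\E f(g)\le2n\int_\lambda^\infty4n^2e^{-\tau^2/2}d\tau\le8n^3e^{-\lambda^2/2}=\frac\beta4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
\emph{Privacy.} For neighbors $x,x'$, each $z^j$ changes in at most one coordinate. So $|d_x-d_{x'}|\le1$, and $|\Psi_x-\Psi_{x'}|\le\theta$ everywhere. The cube $\mathcal C$ does not depend on the states, so the two conditioned densities are within a factor $e^{2\theta}$. The sampler adds a factor $e^{2\zeta}$, and $2\theta+2\zeta\le\epsilon/2$. The release of $\tilde K$ is $(\epsilon/2)$-private by Lemma~\ref{lem:sens}. Their composition is $\epsilon$-private.

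\emph{Accuracy.} Let $\mathcal Y$ be the set of points $\Phi(\bar x)+\nu w$ with $\|w\|_\infty\le\lambda$ and $\|Aw\|_\infty\le\sqrt2\gamma\lambda$. Since $\Phi(0)=0$, Lemma~\ref{lem:sens} gives $\|\Phi(\bar x)\|\le n$, so $\mathcal Y\subseteq\mathcal C$. A standard Gaussian $w$ violates one of the $2n$ constraints with probability at most $4ne^{-\lambda^2/2}\le\beta/4$.

Conditioning on $\mathcal C$ can only increase the probability of $\mathcal Y$. By Lemma~\ref{lem:close}, the sample therefore lies in $\mathcal Y$ with probability at least
\[
e^{-\zeta}e^{-\beta/4}(1-\beta/4)\ge1-3\beta/4 .
\]
Rounding changes each weight $R(x_s-x_t)$ by at most $1/n$, so $\|F(\bar x)-F(x)\|_\infty\le1$. On $\mathcal Y$ we obtain
\[
\|\tilde F-F\|_\infty\le1+\sqrt2\gamma\lambda\nu=1+16\sqrt2\,\gamma\lambda^2/\epsilon .
\]
Also $|\tilde K-K|\le(2/\epsilon)\ln(4/\beta)$ with probability $1-\beta/4$. Lemma~\ref{lem:norm} gives the error bound.

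\emph{Running time.} The function $\Psi_x$ is convex, being a partial minimum of a jointly convex function. Evaluating it means minimizing a convex quadratic over $\mathcal E^n$, since $d_x$ is affine on that set. This is an SDP of polynomial size.

Since $|X_{ss}-X_{st}|\le2$, applying~\eqref{eq:embed} for each $s$ gives $\|\hat\Phi(\bX)\|\le2n$. So $\Psi_x$ is $L$-Lipschitz on $\mathcal C$ with $L=(\sqrt n\rho+2n)/\nu^2$. As $\rho/\nu\le n+\lambda$, the product $L\rho$ is polynomial in $n$ and $\lambda$. Apply Fact~\ref{fact:mv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
\emph{Privacy.} The roots and trees do not depend on $x$, so we may fix them. The quantities $K$ and $\sum_sx_s$ have sensitivity at most $1$, and so does $S$ given $\mu$.

Now fix $\mu$ and $\tilde S$, and change the state of a node $u$. For a root $r\ne u$, only the entries $w_r(u)$ and $w'_r(u)$ change. Their absolute changes sum to at most those of $a_u$ and $a'_u$, hence to at most $1$. Thus $c_r$, and also its projection, moves by at most $1$. At most one root equals $u$, and its projected vector moves by at most $2\tilde S$. The concatenation of the projected vectors therefore has sensitivity at most $(k+4\tilde S^2)^{1/2}$. Apply Fact~\ref{fact:gauss} with $j=4$.

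\emph{Accuracy.} If $k<\omega^2$, then $\gamma\eta\sqrt{\ell/k}=\Omega(1)$ and the claim follows from $\xi\le1$. Assume $k\ge\omega^2$.

Except with probability $6e^{-\ell}$, the three scalar noise terms $2\eta g_i$ are at most $\omega$ in absolute value. Condition on such values. If $\mu_0$ is the mean state, then
\[
\sum_s|x_s-\mu_0|\le\frac1n\sum_{s,t}|x_s-x_t|=2K .
\]
So $S\le2K+\omega$ and $S\le\tilde S\le2K+3\omega$. Moreover $\|c_r\|\le\|w_r\|_1+\|w'_r\|_1\le S$, so the projections change nothing.

Hence $\tilde F$ is Gaussian noise plus the average, over the sampled roots, of
\[
f_r=M_{T_r}w_r+M_{T'_r}w'_r\in[0,S]^V .
\]
Imagine that the trees of all $n$ nodes are drawn first, independently. As in the proof of Theorem~\ref{thm:embed},
\[
\E f_r=\sum_sR(a_s-a_r)b_{sr}+\sum_tR(a'_t-a'_r)b_{rt},
\]
so $\frac1n\sum_r\E f_r=F$ by~\eqref{eq:split}.

An average of $k$ variables in $[0,S]$, independent or sampled without replacement, deviates from its mean by more than $S\sqrt{\ell/(2k)}$ with probability at most $2e^{-\ell}$~\cite{hoeffding}. Apply this to the trees of all $n\ge k$ nodes, and then to the choice of the roots. Except with probability $4ne^{-\ell}$, the sampled average is within $S\sqrt{2\ell/k}$ of $F$ in every coordinate.

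The noise in each coordinate has standard deviation at most
\[
\frac{\sqrt{2k}\,\gamma}{k}\cdot2\eta(k+4\tilde S^2)^{1/2}\le2\sqrt2\,\gamma\eta\Big(1+\frac{2\tilde S}{\sqrt k}\Big).
\]
Except with probability $2ne^{-\ell}$, all coordinates are within $\sqrt{2\ell}$ times this value. The total failure probability is at most $6(n+1)e^{-\ell}\le\beta$. Since $\tilde S/\sqrt k\le2K/\sqrt k+3$, Lemma~\ref{lem:norm} gives $K\xi=\bigO(\gamma\eta\sqrt\ell\,(1+K/\sqrt k))$.

\emph{Running time.} Sorting the states yields $K$. Each root needs two runs of Dijkstra's algorithm with path counting, and two uses of Lemma~\ref{lem:tree}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Number the nodes $1,\dots,n$ along the path. Given $y\in\{0,1\}^N$, set $x_{2i-1}=y_i$ and $x_{2N+i}=1-y_i$ for $i\le N$, and set all other states to $0$. There are $N$ ones, so $K=N(n-N)/n$.

Fix $i\le N$ and let $P=y_1+\dots+y_i$. Node $2i$ has state $0$. On its left there are $2i-1$ nodes, of which $P$ are ones. On its right there are $n-2i$ nodes, of which $N-P$ are ones. Counting the pairs on opposite sides with different states gives
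\begin{align*}
p(2i)&=\frac{\varphi_i(P)}{N(n-1-N)},\quad\text{where}\\
\varphi_i(P)&=2P^2+(n-4i+1-2N)P+(2i-1)N .
\end{align*}
On $[0,\infty)$ the derivative of $\varphi_i$ is at least $n-6N\ge n/2$. Given $\tilde p$, let $\tilde P\ge0$ solve
\[
\varphi_i(\tilde P)=\max\{\varphi_i(0),\,N(n-1-N)\tilde p(2i)\}.
\]
Then $|\tilde P-P|\le\frac2nN(n-1-N)\,\xi\le2K\xi$.

One bit of $y$ affects two states. The resulting algorithm for prefix sums is therefore $(2\epsilon,(1+e^\epsilon)\delta)$-private, and Fact~\ref{fact:bdl} gives both bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
For the upper bounds, use Theorems~\ref{thm:gauss} and~\ref{thm:pure} with $\beta=1/n$. Since $K\xi\le n$ always, the failure event adds at most $1$ to the expectation. For the lower bounds, use Proposition~\ref{prop:lower} with $N=\lfloor n/12\rfloor$ and a smaller constant $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
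We combine the classical lattice point--line configuration and a trace estimate, as used for discrepancy (see~\cite{bodwin}), with a packing argument as in~\cite{ht}.

\emph{The graph.} Let $q$ be a large integer and $N=q^3$. Let $\mathcal D$ be the set of coprime pairs $(a,b)$ with $q\le a,b\le2q$, so $|\mathcal D|=\Theta(q^2)$. In the plane, place sources $s_i=(0,i)$ and targets $t_j=(1,j)$ for $1\le i,j\le N$. For each $(a,b)\in\mathcal D$ and each integer $1\le d\le4qN$, place a middle node at $(\frac b{a+b},\frac d{a+b})$. There are $J=\Theta(N^2)$ middle nodes. The segment $s_it_j$ contains the node $(a,b,d)$ exactly when $ai+bj=d$.

Join consecutive nodes of each segment by an edge, directed from left to right, with its Euclidean length. The segment is then the unique shortest path from $s_i$ to $t_j$. Finally, give each target edges of length $1$ to $N$ leaves of its own. Thus $n=\Theta(N^2)=\Theta(q^6)$.

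\emph{The incidence matrix.} Let $B\in\{0,1\}^{J\times N^2}$ be the incidence matrix of middle nodes and segments. The diagonal entries of $B^\top B$ equal $|\mathcal D|$. The other entries are $0$ or $1$, since two segments share at most one point. The solutions of $ai+bj=d$ have values of $i$ at least $q$ apart, so each middle node lies on at most $N/q=q^2$ segments. Hence each row of $B^\top B$ has at most $q^2|\mathcal D|$ ones off the diagonal.

The eigenvalues of $B^\top B$ thus have mean $|\mathcal D|$ and mean square $\bigO(|\mathcal D|^2)$. By the Paley--Zygmund inequality, $r=\Omega(N^2)$ of them are at least $|\mathcal D|/2$. Let $\Pi$ be the orthogonal projection onto their eigenspaces.

Let $W,W'$ be independent and uniform in $\{0,1\}^{N^2}$, and put $U=W-W'$. Its entries are independent, centered and bounded, with variance $1/2$, so $\E\|\Pi U\|^2=r/2$. The matrix $\Pi$ has operator norm $1$ and squared Frobenius norm $r$. The Hanson--Wright inequality~\cite{rv} therefore gives an absolute constant $c_1>0$ with
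\begin{equation}\label{eq:hw}
\Pr[\|\Pi U\|^2<r/4]\le2e^{-c_1N^2}.
\end{equation}

\emph{Shifts of the noise.} Restrict $F$ and $Z$ to the middle nodes. Fix $i$ and $w\in\{0,1\}^N$. Give state $0$ to $s_i$ and to the leaves of the targets $t_j$ with $w_j=1$, and give state $1$ to all other nodes. No path enters $s_i$. So raising its state to $1$ changes $F$ by $\frac Nn\sum_jw_jB_{ij}$, where $B_{ij}$ is the column of the segment $s_it_j$. By privacy, translating the law of $Z$ by this vector changes the probability of any set by a factor of at most $e^\epsilon$.

Let $h=\lfloor c_1N/(4\epsilon)\rfloor$. For any $W$, the vector $f_W=\frac{hN}nBW$ is a sum of $hN$ such translations. Suppose that $\Pr[\|Z\|_\infty\le\tau]\ge1/2$. Then, for every $W$,
\[
\Pr_Z[\|Z-f_W\|_\infty\le\tau]\ge\tfrac12e^{-\epsilon hN}\ge\tfrac12e^{-c_1N^2/4}.
\]
By averaging, some fixed value of $Z$ is within $\tau$ of $f_W$ for at least this fraction of all $W$. It follows that
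\[
\Pr_{W,W'}[\|f_W-f_{W'}\|_\infty\le2\tau]\ge\tfrac14e^{-c_1N^2/2}.
\]
For large $q$ this exceeds the bound in~\eqref{eq:hw}. So some pair in this event has $\|\Pi U\|^2\ge r/4$, and therefore $\|BU\|^2\ge|\mathcal D|r/8$. For that pair,
\[
2\tau\ge\frac{hN}n\|BU\|_\infty\ge\frac{hN}n\sqrt{\frac{|\mathcal D|r}{8J}}=\Omega(q/\epsilon).
\]
Since $q=\Theta(n^{1/6})$, the proposition follows.
\end{proof}

\end{document}
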